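# Safe Exploration at the Optimal Rate for Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration for reinforcement learning from human feedback (RLHF) requires every policy run during training to meet $m$ harmlessness constraints, although only binary judgments are observed. The best known guarantee (Chen et al., 2026) reaches accuracy $\varepsilon$ in dimension $d$ with $\widetilde O(\varepsilon^{-6}+d^3\varepsilon^{-5})$ trajectories and $\widetilde O(\varepsilon^{-8}+d^5\varepsilon^{-7})$ human queries. It needs a constraint qualification, and its constants are exponential in $m$.

We propose Budgeted Exact-Penalty Policy Gradient (BEPG), which replaces the log barrier by a scalar budget that certifies both safety and near-optimality. It needs no constraint qualification beyond a strictly feasible start. With high probability, BEPG executes only strictly feasible policies, and its last iterate is $\varepsilon$-optimal up to the approximation error of the policy class. If the learner can differentiate its own policy, BEPG uses $\widetilde O(\varepsilon^{-2})$ trajectories and $\widetilde O(m\varepsilon^{-2})$ queries. We prove that both rates are optimal up to logarithms, even among algorithms that ignore safety during training. With only the black-box sampler of Chen et al., it uses $\widetilde O(d^2\varepsilon^{-4})$ trajectories and $\widetilde O(md^2\varepsilon^{-3})$ queries.

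## 1 Introduction

RLHF trains a policy from human judgments of its behavior (Christiano et al., 2017). Safe-RLHF keeps two kinds of judgment apart: helpfulness is maximized, while harmlessness must stay above prescribed thresholds (Dai et al., 2023). Liu et al. (2026) showed that this problem can be solved globally without fitting a reward model, with constraints met on average over training.

An average guarantee still allows harmful intermediate policies. Chen et al. (2026) therefore introduced SafeX-RLHF, in which every executed policy must be feasible. Their method, ZO-LBPG, adapts the log-barrier approach of Usmanova et al. (2024) and Ni and Kamgarpour (2025) to human feedback.

**These results leave open whether safety during training is statistically expensive.** With observed rewards and constraints met on average, $\widetilde O(\varepsilon^{-2})$ samples suffice (Mondal and Aggarwal, 2024). Two obstacles separate this rate from the $\varepsilon^{-8}$ queries of ZO-LBPG.

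The first is the barrier. Its gradient divides by margins of order $\varepsilon$, so these margins are estimated to accuracy $\varepsilon^2$ at each of about $\varepsilon^{-2}$ iterations. The analysis also pushes iterates away from the boundary. This requires an extended Mangasarian–Fromovitz constraint qualification (MFCQ) and loses a factor exponential in $m$.

The second is the nonlinear link between returns and judgments. Inverting an empirical frequency is biased, and removing the bias by averaging takes polynomially many evaluators per trajectory.

BEPG avoids both obstacles. It maximizes a linearized exact penalty and charges any predicted violation to a budget. The budget bounds every margin from below, and a multiple of it bounds the optimality gap from above, up to error terms. When it runs out, the current policy is already near-optimal, so the method never has to retreat from the boundary. Estimates of accuracy $O(\varepsilon)$ suffice. We obtain them by combining two known tools, recursive variance reduction and multilevel Monte Carlo. Our contributions are the following.

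- **Safety without MFCQ.** Every executed policy has margins of order at least $\varepsilon$, with a constant independent of $m$ (Theorem 4.1).
- **Global convergence with a smaller error floor.** The factor multiplying the approximation error is independent of $m$. Under the assumptions of Chen et al., it falls from $1+\frac{2m}{3}(18mL_V/\ell)^m$ to $1+L_V/\ell$, where $L_V$ and $\ell$ are the Lipschitz and MFCQ constants (Theorem 4.2).
- **Optimal sample complexity.** The likelihood-ratio variant, LR-BEPG, matches a lower bound in both $\varepsilon$ and $m$ up to logarithms. The zeroth-order variant, ZO-BEPG, improves on ZO-LBPG with the same access to the policy (Corollary 4.1 and Theorem 4.3).

| Method | Feedback | Safe in training | Needs MFCQ | Trajectories | Queries |
|---|---|---|---|---|---|
| Mondal and Aggarwal (2026) | rewards | no | no | $\varepsilon^{-4}$ | – |
| Ni and Kamgarpour (2025) | rewards | yes | yes | $\varepsilon^{-6}$ | – |
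| Chen et al. (2026) | human | yes | yes | $\varepsilon^{-6}+d^3\varepsilon^{-5}$ | $\varepsilon^{-8}+d^5\varepsilon^{-7}$ |
| **ZO-BEPG** | human | yes | no | $d^2\varepsilon^{-4}$ | $md^2\varepsilon^{-3}$ |
| **LR-BEPG** | human | yes | no | $\varepsilon^{-2}$ | $m\varepsilon^{-2}$ |
| **Lower bound** ($m\ge2$) | human | not required | – | $\varepsilon^{-2}$ | $m\varepsilon^{-2}$ |

*Table 1. Last-iterate rates for general policy classes with zero approximation error, up to logarithms. The two barrier methods have further factors exponential in $m$.*

## 2 SafeX-RLHF

We use the model of Chen et al. (2026).

**CMDP.** A constrained Markov decision process (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, an unknown kernel $P$, an unknown initial distribution $\rho$, and a discount $\gamma\in(0,1)$. Put $\bar G=1/(1-\gamma)$. The latent signals are the reward $g_0$ and the utilities $g_1,\dots,g_m$, all mapping $\mathcal S\times\mathcal A$ to $[0,1]$. The thresholds are $b_i\in(0,\bar G)$ for $i\in[m]$, and we set $b_0=0$. For policies $\pi_\theta$ with $\theta\in\mathbb R^d$, define

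$$R_i^H(\tau)=\sum_{h<H}\gamma^hg_i(s_h,a_h),\qquad f_i^H(\theta)=\mathbb E_{\tau\sim\pi_\theta}R_i^H(\tau)-b_i,\qquad f_i=f_i^\infty .$$

**Problem.** The goal is

$$\max_\theta f_0(\theta)\quad\text{subject to}\quad f_i(\theta)\ge0,\quad i\in[m].\tag{OP}$$

We call $f_1,\dots,f_m$ the margins. Let $\pi^*$ be an optimal policy and $V^*\le\bar G$ its reward value. Our proofs use only that $\pi^*$ is feasible, so it may also be taken outside the parameterized class.

**Human feedback.** The learner asks questions about length-$H$ trajectories that it has generated.

- A *pairwise* question about signal $i\in\{0,\dots,m\}$ has latent value $x=R_i^H(\tau')-R_i^H(\tau)$.
- An *absolute* question about constraint $i\in[m]$ has latent value $x=R_i^H(\tau)-b_i$.

In both cases $|x|\le\bar G$. One query returns an independent Bernoulli$(\sigma(x))$ answer, where $\sigma$ is the known link for that type of question.

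**Assumption 2.1 (Link functions).** Every link is strictly increasing on $[-\bar G,\bar G]$. Its inverse is $C^2$ on $[\sigma(-\bar G),\sigma(\bar G)]$, where $|(\sigma^{-1})'|\le L$ and $|(\sigma^{-1})''|\le L_2$.

**Sampler.** Only ZO-BEPG uses the next assumption.

**Assumption 2.2 (Seeded sampler).** A seed $\omega$ consists of $s_0\sim\rho$ and independent uniform variables $(u_h,u_h')_{h<H}$. The rollout $\tau(\theta,\omega)$ selects $a_h$ from $u_h$ by inverse-CDF sampling in a fixed order of $\mathcal A$. It computes $s_{h+1}\sim P(\cdot|s_h,a_h)$ as a fixed function of $(s_h,a_h,u_h')$. A seed can be reused with another parameter.

**Safe exploration.** An algorithm *explores safely* if every policy that it executes, whether an iterate or a perturbation of one, is feasible for (OP).

**Assumption 2.3 (Feasible initialization).** The learner knows $\theta_0$ and $\nu>0$ with $f_i(\theta_0)\ge\nu$ for all $i\in[m]$.

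**Regularity of the value functions.**

**Assumption 2.4 (Policy smoothness).** For all $s,a$, the map $\theta\mapsto\log\pi_\theta(a|s)$ has gradient norm at most $M_g$ and Hessian norm at most $M_h$.

**Lemma 2.1 (Chen et al., 2026, Lemma 2.1).** Under Assumption 2.4, each $f_i^H$ with $H\le\infty$ is $L_V$-Lipschitz and $M_V$-smooth, where $L_V=M_g\bar G^{3/2}$ and $M_V=(M_g^2+M_h)\bar G^2$. Moreover,

$$|f_i-f_i^H|\le\epsilon_V(H):=\bar G\gamma^H,\qquad\|\nabla f_i-\nabla f_i^H\|\le\epsilon_\nabla(H):=L_V\gamma^H\sqrt{1+H(1-\gamma)} .$$

## 3 Algorithm Development

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $D$ be the constant of Assumption 4.1 below. Under Fisher non-degeneracy with constant $\mu_F$, it equals $M_g/\mu_F$. Set

$$\Lambda=\frac{2\bar G}{\nu},\qquad\zeta=\frac{\varepsilon}{9\Lambda},\qquad U=D+\frac{\bar G}{L_V},\qquad\bar\alpha=\frac{\zeta}{2L_VU+M_VU^2},\qquad\lambda=\log\frac\nu\zeta=\log\frac{18\bar G}{\varepsilon}.\tag{1}$$

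Here $\Lambda$ is the penalty weight and $\zeta$ is the estimation tolerance. Let $H$ be the least positive integer with $\epsilon_V(H)+U\epsilon_\nabla(H)\le\zeta/8$.

Updates have the form $\theta_{t+1}=\theta_t+\alpha w_t$, with $\|w_t\|\le U$ and a constant step $\alpha\le\bar\alpha$. They use margin estimates $\hat f_{i,t}$ and gradient estimates $\hat h_{i,t}$, which we construct first.

### 3.1 Estimation from binary judgments

**Multilevel inversion of the link.** Following Chen et al., extend $\sigma^{-1}$ to $[0,1]$ by its tangents at the two endpoints, and call the extension $\varphi$. We apply to $\varphi$ a truncated and clipped version of the multilevel estimator of Blanchet and Glynn (2015). Given a question and an integer $K\ge1$, the routine $\mathrm{Inv}_K$ works as follows.

1. Obtain one answer $o$.
2. Draw a level equal to $k$ with probability $2^{-k}$ for $1\le k\le K$. With the remaining probability $2^{-K}$, return $\varphi(o)$.
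3. At level $k$, obtain $2^k$ new answers, and let $p',p''$ be the means of their two halves. Put $\Delta_k=\varphi\big(\tfrac{p'+p''}2\big)-\tfrac12\big(\varphi(p')+\varphi(p'')\big)$.
4. Return $\varphi(o)+\operatorname{clip}(2^k\Delta_k)$, where clip is the projection onto $[-L_2K/4,\,L_2K/4]$.

**Lemma 3.1 (Multilevel inversion).** Under Assumption 2.1, the output $Y$ of $\mathrm{Inv}_K$ on a question with latent value $x$ satisfies

$$|\mathbb EY-x|\le L_22^{-K},\qquad|Y|\le B:=\bar G+L+L_2K/4 .$$

The routine makes $K+1$ queries in expectation and never more than $2^K+1$.

**Likelihood-ratio estimator (LR).** This estimator differentiates the learner's own policy, which costs no trajectories or queries. Draw one anchor trajectory $\tau^\circ\sim\pi_{\theta_0}$. For a trajectory $\tau$, let $Y_0(\tau)$ be a fresh output of $\mathrm{Inv}_K$ on the helpfulness comparison of $\tau$ with $\tau^\circ$. For $i\in[m]$, let $Y_i(\tau)$ be a fresh output on the $i$th absolute question about $\tau$. Define

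$$\psi_\theta(\tau)=\Big(1,\ U\sum_{h<H}\nabla\log\pi_\theta(a_h|s_h)\Big)\in\mathbb R^{1+d},\qquad W_t(\tau)=\prod_{h<H}\frac{\pi_{\theta_{t-1}}(a_h|s_h)}{\pi_{\theta_t}(a_h|s_h)} .$$

At $t=0$, draw $N$ trajectories $\tau_{0,n}\sim\pi_{\theta_0}$. At each $t\ge1$, draw a single trajectory $\tau_t\sim\pi_{\theta_t}$. For $0\le i\le m$, set

$$\hat J_{i,0}=\frac1N\sum_{n=1}^NY_i(\tau_{0,n})\psi_{\theta_0}(\tau_{0,n}),\qquad\hat J_{i,t}=\hat J_{i,t-1}+Y_i(\tau_t)\big[\psi_{\theta_t}(\tau_t)-W_t(\tau_t)\psi_{\theta_{t-1}}(\tau_t)\big].\tag{2}$$

The estimates are read off from $\hat J_{i,t}=(\hat f_{i,t},\,U\hat h_{i,t})$. The coordinate $\hat f_{0,t}$ is never used. Recursion (2) is the importance-weighted recursion of Xu et al. (2020), applied here to margins as well as gradients.

**Zeroth-order estimator (ZO).** This estimator accesses the policy only through the sampler. At iteration $t$, let $\hat f_{i,t}$, $i\in[m]$, be the mean of $Y_i$ over $N_c$ new trajectories of $\pi_{\theta_t}$. Then draw $N_g$ independent seeds $\omega_n$ and uniform unit vectors $v_n$. As in Chen et al., generate the coupled pairs $\tau_n=\tau(\theta_t,\omega_n)$ and $\tau_n'=\tau(\theta_t+\mu v_n,\omega_n)$.

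If $\tau_n'=\tau_n$, set $Y_{i,n}=0$ and ask nothing. Otherwise, let $Y_{i,n}$ be the output of $\mathrm{Inv}_K$ on their comparison for signal $i$. Put

$$\hat h_{i,t}=\frac d{\mu N_g}\sum_{n=1}^{N_g}Y_{i,n}v_n,\qquad0\le i\le m.\tag{3}$$

Skipping identical pairs saves their queries and also removes their evaluator noise.

### 3.2 Budgeted updates

Let $I_t=\{i\in[m]:\hat f_{i,t}\le3\nu/4\}$ be the set of constraints that appear close to active. The violation predicted for a direction $w$ is

$$\hat q_t(w)=\max\Big\{0,\ \max_{i\in I_t}\big(-\hat f_{i,t}-\langle\hat h_{i,t},w\rangle\big)\Big\},$$

which is zero if $I_t$ is empty. We choose $w_t$ by solving the concave problem

$$\max_{\|w\|\le U}\ \langle\hat h_{0,t},w\rangle-\Lambda\hat q_t(w)\tag{4}$$

to additive accuracy $\zeta$. The search can be restricted to the span of the $m+1$ gradient estimates. The linearized constraints need not be satisfiable, because their violation is paid from the budget $z_t$.

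> **Algorithm 1: BEPG**
>
> **Input:** $\theta_0$, the parameters (1), a step $\alpha\in(0,\bar\alpha]$, and an estimator (LR or ZO).
>
> Set $z_0=\nu/2$. For $t=0,1,\dots$:
>
> 1. If $z_t\le2\zeta$, return $\theta_{\rm out}=\theta_t$.
> 2. Form the estimates at $\theta_t$ and compute $w_t$ from (4).
> 3. Set $\theta_{t+1}=\theta_t+\alpha w_t$.
> 4. Set $z_{t+1}=(1-\alpha)z_t-\alpha\big(\hat q_t(w_t)+3\zeta\big)$.

Since $\hat q_t\ge0$, we have $z_t\le(1-\alpha)^t\nu/2$ whatever the estimates are. Hence the algorithm always stops, and it forms estimates only at indices

$$t<(\lambda-\log4)/\alpha .\tag{5}$$

## 4 Theoretical Guarantees

Section 4.1 gives the structural assumption, and Section 4.2 shows that the estimates are accurate. Sections 4.3 and 4.4 deduce safety and convergence, and Section 4.5 gives the lower bound. The proofs are in Appendices B–E.

### 4.1 Assumptions

**Assumption 4.1 (Common improving direction).** There are a known $D>0$ and a possibly unknown $\beta\ge0$ with the following property. For every strictly feasible $\theta$, some $w_\theta$ with $\|w_\theta\|\le D$ satisfies

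$$f_0(\theta)+\langle\nabla f_0(\theta),w_\theta\rangle\ge V^*-\beta,\qquad f_i(\theta)+\langle\nabla f_i(\theta),w_\theta\rangle\ge-\beta\quad(i\in[m]).\tag{6}$$

This is an approximate form of invexity (Hanson, 1981), and it follows from the hypotheses of earlier work. To state them, let $d^\pi$ be the normalized discounted state-action occupancy of $\pi$, and let $A_i^\theta$ be the advantage of $\pi_\theta$ for $g_i$. Let $F_\theta=\mathbb E_{d^{\pi_\theta}}[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top]$. Chen et al. assume the following three conditions.

- **(F) Relaxed Fisher non-degeneracy.** All nonzero eigenvalues of $F_\theta$ are at least $\mu_F>0$.
- **(T) Bounded transfer error.** For $0\le i\le m$, $\ \mathbb E_{d^{\pi^*}}\big[\big(A_i^\theta-(1-\gamma)\langle F_\theta^\dagger\nabla f_i(\theta),\nabla\log\pi_\theta\rangle\big)^2\big]\le\varepsilon_{\rm bias}$.
- **(M) Extended MFCQ.** For constants $\nu_{\rm emf},\ell>0$, some unit vector $s_\theta$ has $\langle s_\theta,\nabla f_i(\theta)\rangle\ge\ell$ for all $i\in[m]$ with $0<f_i(\theta)\le\nu_{\rm emf}$.

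**Lemma 4.1.** If (F) and (T) hold at every strictly feasible $\theta$ and Assumption 2.4 holds, then Assumption 4.1 holds with $D=M_g/\mu_F$ and $\beta=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$.

We do not assume (M).

**Remark 4.1 (Why only feasible parameters).** Imposed on all of $\mathbb R^d$, gradient domination of this kind forces every policy to be within the error floor of optimal (*Beyond Uniform Fisher Non-Degeneracy*, 2026, Theorem 3.5 and Corollary 3.6). We therefore restrict the assumption to feasible parameters, as Ni and Kamgarpour (2025) do. Chen et al. state (F) and (T) globally, but their proof uses them only at feasible iterates, and we compare with that stronger reading of their theorem. The restricted assumption is not vacuous: instance $\mathcal M_0$ in Appendix E has $\beta=0$ and initial gap $1/8$.

### 4.2 Estimation guarantees

Let $\mathcal E$ be the event that, at every iteration where estimates are formed,

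$$|\hat f_{i,t}-f_i(\theta_t)|\le\zeta\quad(i\in[m]),\qquad U\|\hat h_{i,t}-\nabla f_i(\theta_t)\|\le\zeta\quad(0\le i\le m).\tag{7}$$

**Lemma 4.2 (Accuracy of LR).** Let Assumptions 2.1 and 2.4 hold. Put $\kappa=UHM_g$ and $Q=2(1+\kappa)^2+U^2HM_h$. Let $K\ge1$ be the least integer with $L_22^{-K}(1+\kappa)\le\zeta/8$, and take

$$N=\Big\lceil\max\Big\{\frac{32\lambda B^2Q^2}{\zeta^2}\log\frac{4(m+1)}\delta,\ \frac1{\bar\alpha}\Big\}\Big\rceil,\qquad\alpha=\frac1N .$$

Then $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Lemma 4.3 (Accuracy of ZO).** Let Assumptions 2.1, 2.2 and 2.4 hold. Put $\alpha=\bar\alpha$, $T=\lceil\lambda/\alpha\rceil$, $\Gamma=H|\mathcal A|M_g$ and $\iota=\log(4(2m+1)T/\delta)$. Let $K\ge1$ be the least integer with $L_22^{-K}(1+dU\Gamma)\le\zeta/8$, and take

$$\mu=\frac\zeta{2L_V+4M_VU},\qquad N_c=\Big\lceil\frac{8B^2\iota}{\zeta^2}\Big\rceil,\qquad N_g=\Big\lceil\frac{8\iota}\mu\Big(\frac{d^2U^2B^2\Gamma}{\zeta^2}+\frac{dUB}\zeta\Big)\Big\rceil .$$

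Then $\mathbb P(\mathcal E)\ge1-\delta/2$.

LR-BEPG and ZO-BEPG denote Algorithm 1 with these two sets of parameters.

### 4.3 Safe exploration

The budget is a certificate of safety.

**Theorem 4.1 (Safe exploration).** Let Assumptions 2.3 and 2.4 hold. On $\mathcal E$, every iterate, including the output, satisfies

$$\min_{i\in[m]}f_i(\theta_t)\ \ge\ z_t\ \ge\ \zeta=\frac{\varepsilon\nu(1-\gamma)}{18}.$$

Every perturbed policy executed by ZO-BEPG also has all margins at least $\zeta$.

This theorem does not use Assumption 4.1. Training therefore remains safe if $D$ is misspecified or the policy class is poor.

### 4.4 Convergence and sample complexity

The same budget is a certificate of near-optimality.

**Theorem 4.2 (Global convergence).** Let Assumptions 2.3, 2.4 and 4.1 hold, and put $\chi=1+2\bar G/\nu$. On $\mathcal E$, every iterate satisfies

$$V^*-f_0(\theta_t)\ \le\ \Lambda z_t+\tfrac79\varepsilon+\chi\beta\ \le\ (1-\alpha)^t\bar G+\tfrac79\varepsilon+\chi\beta,\tag{8}$$

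and the output satisfies

$$V^*-f_0(\theta_{\rm out})\le\varepsilon+\chi\beta .\tag{9}$$

If (M) also holds at all strictly feasible parameters and $\nu\le\nu_{\rm emf}$, then (8) and (9) hold with $\chi=1+L_V/\ell$ as well.

Any positive lower bound on the initial margins can serve as $\nu$. Under the assumptions of Chen et al., we may thus run the algorithm with $\nu=\nu_{\rm emf}$. It needs to know neither $\beta$ nor $\ell$.

Below, $\widetilde O$ hides polynomial factors in $\bar G,1/\nu,U,M_g,M_h,L,L_2$ and polylogarithmic factors in $1/\varepsilon,1/\delta,m$. For ZO-BEPG it also hides polynomial factors in $|\mathcal A|$ and $\log d$.

**Corollary 4.1 (Sample complexity).** Let Assumptions 2.1, 2.3, 2.4 and 4.1 hold. Each of the following holds with probability at least $1-\delta$.

1. LR-BEPG explores safely and attains (9) with at most $\lambda N+1=\widetilde O(\varepsilon^{-2})$ trajectories and $\widetilde O(m\varepsilon^{-2})$ queries.
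2. If Assumption 2.2 also holds, ZO-BEPG explores safely and attains (9) with $\widetilde O(d^2\varepsilon^{-4})$ trajectories and $\widetilde O(md^2\varepsilon^{-3})$ queries.

**Remark 4.2 (Observed rewards).** If returns are observed, replace each output of $\mathrm{Inv}_K$ by its latent value. The proofs then apply with zero inversion bias and $B=\bar G$. This reduces the trajectory complexity of safe exploration in CMDPs from the $\widetilde O(\varepsilon^{-6})$ of Ni and Kamgarpour (2025) to $\widetilde O(\varepsilon^{-2})$.

### 4.5 A matching lower bound

The next result covers adaptive algorithms that may execute unsafe policies, differentiate the policy, and inspect and reuse seeds. Each newly drawn seed counts as a trajectory.

**Theorem 4.3 (Lower bound).** Let $m\ge2$, $0<\varepsilon\le1/32$ and $0<\delta<1/4$. There are $m+1$ instances with $d=1$, $\gamma=1/2$ and links $\sigma(x)=1/(1+e^{-x})$ that satisfy:

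- Assumptions 2.1–2.4, with $\nu=1/16$, $M_g=1$ and $M_h=1/4$;
- (F), (T) and (M) at all strictly feasible parameters, with $\mu_F=1/64$, $\varepsilon_{\rm bias}=0$, $\nu_{\rm emf}=1/32$ and $\ell=1/40$.

Suppose that on each instance an algorithm returns a feasible parameter with gap at most $\varepsilon$, with probability at least $1-\delta$. Then on one of them it uses, in expectation, at least

$$\frac1{35\varepsilon^2}\log\frac1{4\delta}\ \text{ trajectories}\qquad\text{and}\qquad\frac m{\varepsilon^2}\log\frac1{4\delta}\ \text{ queries}.$$

## 5 Conclusion

As a function of the accuracy and the number of constraints, safe exploration from human feedback costs at most logarithmic factors more than finding one feasible near-optimal policy. The reason is that a single budget controls both the margins and the optimality gap. We do not claim that the dependence on the other problem constants is optimal, nor that the black-box rates are tight. Like earlier work on general policy classes, the convergence result needs a structural assumption. The results are theoretical, and BEPG has not been tested empirically.

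## References

- Achiam, J., Held, D., Tamar, A., and Abbeel, P. (2017). Constrained policy optimization. *ICML*.
- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods. *JMLR* 22.
- *Beyond Uniform Fisher Non-Degeneracy: Exploratory Compatible Regression for Policy Optimization* (2026). arXiv:2612.38297.
- Blanchet, J., and Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Chen, W., Huang, X., Ding, D., and Paternain, S. (2026). Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561.
- Christiano, P., et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Dai, J., et al. (2023). Safe RLHF. arXiv:2310.12773.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
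- Fatkhullin, I., Barakat, A., Kireeva, A., and He, N. (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. arXiv:2302.01734.
- Fatkhullin, I., He, N., Lan, G., and Wolf, F. (2025). Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626.
- Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting. *SODA*.
- Fletcher, R. (1987). *Practical Methods of Optimization*. Wiley.
- Hanson, M. (1981). On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.* 80.
- Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kitamura, T., et al. (2025). Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv preprint.
- Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
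- Liu, Q., Kline, A., and Wei, E. (2026). Policy gradient primal-dual method for safe reinforcement learning from human feedback. arXiv:2604.19024.
- Liu, T., Zhou, R., Kalathil, D., Kumar, P. R., and Tian, C. (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.
- Mestres, P., Marzabal, A., and Cortés, J. (2025). Off-policy reinforcement learning with anytime safety guarantees via robust safe gradient flow. arXiv:2510.01492.
- Mondal, W. U., and Aggarwal, V. (2024). Sample-efficient constrained reinforcement learning with general parameterization. arXiv:2405.10624.
- Mondal, W. U., and Aggarwal, V. (2026). Last-iterate convergence of general parameterized policies in constrained MDPs. *TMLR*; arXiv:2408.11513.
- Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
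- Ni, T., and Kamgarpour, M. (2025). A safe exploration approach to constrained Markov decision processes. *AISTATS*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Tran, N. P., et al. (2026). Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933.
- Usmanova, I., As, Y., Kamgarpour, M., and Krause, A. (2024). Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR* 25.
- Usmanova, I., and Levy, K. Y. (2025). Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349.
- Vaswani, S., Yang, L., and Szepesvári, C. (2022). Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*.
- Wolf, F., Fatkhullin, I., and He, N. (2026). Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144.
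- Xu, P., Gao, F., and Gu, Q. (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- Zhang, J., Ni, C., Yu, Z., Szepesvári, C., and Wang, M. (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.
- Zhang, Q., and Ying, L. (2024). Zeroth-order policy gradient for reinforcement learning from human feedback without reward inference. arXiv:2409.17401.

# Appendices

## A Related Work

**RLHF and Safe-RLHF.** Zhang and Ying (2024) estimate policy gradients by inverting the link, and Liu et al. (2026) add constraints. The closest work is Chen et al. (2026). We take from it the problem, the tangent extension, and the coupled pairs with independent directions.

**Constrained MDPs.** For Fisher-non-degenerate policies, Fatkhullin et al. (2023) obtain $\widetilde O(\varepsilon^{-2})$ without constraints. With constraints, Mondal and Aggarwal (2024) obtain this rate for averaged guarantees. Their later last-iterate bound is $\widetilde O(\varepsilon^{-4})$ when $\varepsilon_{\rm bias}=0$, and has an error floor of order $\varepsilon_{\rm bias}^{1/6}$ otherwise (Mondal and Aggarwal, 2026). Its transfer condition concerns a regularized Lagrangian and so differs from (T). Wolf et al. (2026) and Tran et al. (2026) prove $\widetilde O(\varepsilon^{-6})$ last-iterate bounds in other structured settings. These guarantees do not keep the training policies feasible. Tabular lower bounds of order $\varepsilon^{-2}$ appear in Vaswani et al. (2022). Ours uses the standard change-of-measure method on instances that satisfy (F), (T) and (M).

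**Safe exploration.** Episode-wise safety with square-root regret is known for tabular and linear CMDPs (Liu et al., 2021; Kitamura et al., 2025), with bounds that depend on the size of the model. Achiam et al. (2017) and Mestres et al. (2025) update general policies through convex subproblems with linearized constraints, without global optimality rates. Usmanova and Levy (2025) give a safe primal-dual method that needs $\widetilde O(\varepsilon^{-4})$ samples for convex problems with one constraint, and $\widetilde O(\varepsilon^{-2})$ under strong convexity. Their initial multiplier, like our $\Lambda$, is an objective range divided by an initial margin.

**Optimization and estimation tools.** Linearized exact penalties on a trust region are classical (Fletcher, 1987). Fatkhullin et al. (2025) solve hidden-convex problems globally without constraint qualifications, allowing approximate feasibility. Recursive estimators originate with Nguyen et al. (2017) and Fang et al. (2018), and Zhang et al. (2021) control importance weights by bounding the step. Lemma 4.1 rearranges the transfer-error argument of Agarwal et al. (2021). To our knowledge, the budget and its use as a joint certificate in Theorems 4.1 and 4.2 are new.

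## B Estimation Guarantees

We use the following dimension-free inequalities. The second is the usual Bernstein form of the Bennett bound in the cited paper.

**Lemma B.1 (Pinelis, 1994, Theorems 3.5 and 3.4).** Let $\xi_1,\dots,\xi_n$ be martingale differences in a Euclidean space with $\|\xi_j\|\le a$. Put $S^*=\max_{k\le n}\|\sum_{j\le k}\xi_j\|$. For $u>0$:

1. $\mathbb P(S^*\ge u)\le2\exp\big(-u^2/(2na^2)\big)$.
2. If all conditional second moments $\mathbb E[\|\xi_j\|^2\mid\text{past}]$ are at most $s^2$, then $\mathbb P(S^*\ge u)\le2\exp\big(-u^2/(2ns^2+2au/3)\big)$.

### B.1 Proof of Lemma 3.1 (multilevel inversion)

The derivative $\varphi'$ is $(\sigma^{-1})'$ composed with the projection onto $[\sigma(-\bar G),\sigma(\bar G)]$. It is therefore bounded by $L$ and $L_2$-Lipschitz. Since $\varphi(\sigma(x))=x$, we get $|\varphi(o)|\le\bar G+L$, and hence $|Y|\le B$. The expected number of queries is $1+\sum_{k=1}^K2^{-k}2^k=K+1$, and the maximum is $2^K+1$.

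*Mean without clipping.* Let $e_k$ be the expectation of $\varphi$ evaluated at the mean of $2^k$ answers. Then $\mathbb E\varphi(o)=e_0$ and $\mathbb E\Delta_k=e_k-e_{k-1}$. The unclipped output thus has mean

$$e_0+\sum_{k=1}^K2^{-k}2^k(e_k-e_{k-1})=e_K .$$

The mean of $2^K$ answers is unbiased for $\sigma(x)$ and has variance at most $2^{-K}/4$. Taylor expansion at $\sigma(x)$ gives $|e_K-x|\le L_22^{-K}/8$.

*Effect of clipping.* Expand $\varphi(p')$ and $\varphi(p'')$ at their midpoint. The linear terms cancel, so $|\Delta_k|\le L_2(p'-p'')^2/8$. With $Z=2^{k-1}(p'-p'')^2$, this reads $|2^k\Delta_k|\le L_2Z/4$.

The difference $p'-p''$ has mean zero and is a sum of $2^k$ independent terms, each with range $2^{1-k}$. Hoeffding's inequality gives $\mathbb P(Z>z)\le2e^{-z}$, and so $\mathbb E(Z-K)_+\le2e^{-K}$. Clipping therefore changes the mean by at most

$$\sum_{k=1}^K2^{-k}\cdot\frac{L_2}4\cdot2e^{-K}\le\frac{L_2}2\,2^{-K}.$$

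The two errors sum to at most $L_22^{-K}$. ∎

### B.2 Proof of Lemma 4.2 (accuracy of LR)

Condition on the anchor $\tau^\circ$. Let $x_i(\tau)$ be the latent value of the question that defines $Y_i(\tau)$, and put $\tilde x_i(\tau)=\mathbb E[Y_i(\tau)\mid\tau]$. The function $\tilde x_i$ is the same at every iteration, which is why the inversion bias does not accumulate. Define

$$J_i(\theta)=\mathbb E_{\tau\sim\pi_\theta}[\tilde x_i(\tau)\psi_\theta(\tau)].$$

*Step 1 (bias).* We have $\|\psi_\theta\|\le1+\kappa$. By Lemma 3.1 and the choice of $K$,

$$\|J_i(\theta)-\mathbb E_{\pi_\theta}[x_i\psi_\theta]\|\le L_22^{-K}(1+\kappa)\le\zeta/8 .$$

For $i\in[m]$, the likelihood-ratio identity gives $\mathbb E_{\pi_\theta}[x_i\psi_\theta]=(f_i^H(\theta),U\nabla f_i^H(\theta))$. For $i=0$, the last $d$ coordinates are still $U\nabla f_0^H(\theta)$, because the anchor's return is a constant and the score has mean zero. Truncation at $H$ adds an error of at most $\zeta/8$. It therefore suffices to show that $\|\hat J_{i,t}-J_i(\theta_t)\|\le\zeta/2$ for all $i$ and $t$.

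*Step 2 (martingale structure).* Both $\theta_t$ and $\theta_{t-1}$ are determined before $\tau_t$ is drawn. All action probabilities are positive, so $W_t$ is the ratio of the two trajectory laws. Given the past, the increment in (2) thus has mean $J_i(\theta_t)-J_i(\theta_{t-1})$.

Consequently $\hat J_{i,t}-J_i(\theta_t)$ is a sum of martingale differences. These are the $N$ centered initial terms followed by $t$ centered increments. By (5), there are at most $N+N(\lambda-\log4)\le\lambda N$ of them in the whole run. After the algorithm stops, pad the sequence with zeros.

*Step 3 (size of the increments).* We have $\|\theta_t-\theta_{t-1}\|\le U/N$. Also $N\ge Q\ge\kappa$, since $B\ge\zeta$ and $\lambda,Q\ge1$. Assumption 2.4 gives $|\log W_t|\le\kappa/N\le1$, and hence $|W_t-1|\le2\kappa/N$. It also gives $\|\psi_{\theta_t}-\psi_{\theta_{t-1}}\|\le U^2HM_h/N$. Therefore

$$\|\psi_{\theta_t}-W_t\psi_{\theta_{t-1}}\|\le\frac{U^2HM_h+2\kappa(1+\kappa)}N\le\frac QN .$$

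Each initial term has norm at most $B(1+\kappa)/N\le BQ/N$. After centering, every martingale difference has norm at most $2BQ/N$.

*Step 4 (concentration).* Lemma B.1(1) yields

$$\mathbb P\Big(\max_t\|\hat J_{i,t}-J_i(\theta_t)\|\ge\frac\zeta2\Big)\le2\exp\Big(-\frac{N\zeta^2}{32\lambda B^2Q^2}\Big)\le\frac\delta{2(m+1)} .$$

A union bound over $0\le i\le m$ completes the proof. ∎

### B.3 Proof of Lemma 4.3 (accuracy of ZO)

Fix an iteration and condition on the past.

*Margins.* The bias of $\hat f_{i,t}$ is at most $L_22^{-K}+\epsilon_V(H)\le\zeta/4$. By Hoeffding's inequality, it deviates from its mean by more than $\zeta/2$ with probability at most $2\exp(-N_c\zeta^2/(8B^2))\le2e^{-\iota}$.

*Coupling.* We recall the argument of Chen et al. Since $\sum_a\|\nabla\pi_\theta(a|s)\|\le M_g$, moving $\theta$ by a distance $\mu$ changes each value of the action CDF by at most $M_g\mu$. Two rollouts that have agreed so far can separate at step $h$ only if $u_h$ falls between corresponding CDF values. This has probability at most $|\mathcal A|M_g\mu$. Summing over $h$ gives

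$$\mathbb P(\tau_n'\ne\tau_n\mid v_n)\le\Gamma\mu .\tag{10}$$

*Gradients, bias.* Let $v$ be uniform on the unit sphere and $y$ uniform in the unit ball. The divergence theorem gives (Flaxman et al., 2005)

$$\mathbb E\Big[\frac d\mu\big(f_i^H(\theta+\mu v)-f_i^H(\theta)\big)v\Big]=\mathbb E\nabla f_i^H(\theta+\mu y).$$

The right side is within $M_V\mu$ of $\nabla f_i^H(\theta)$. Inversion bias arises only on unequal pairs, so by (10) it contributes at most $(d/\mu)\,\Gamma\mu\,L_22^{-K}$. Hence

$$U\|\mathbb E\hat h_{i,t}-\nabla f_i(\theta_t)\|\le UM_V\mu+dU\Gamma L_22^{-K}+U\epsilon_\nabla(H)\le\frac\zeta4+\frac\zeta8+\frac\zeta8=\frac\zeta2 .$$

*Gradients, concentration.* The vectors $X_n=(dU/\mu)Y_{i,n}v_n$ are i.i.d., and their average is $U\hat h_{i,t}$. They satisfy $\|X_n-\mathbb EX_n\|\le a:=2dUB/\mu$. By (10), $\mathbb E\|X_n\|^2\le s^2:=d^2U^2B^2\Gamma/\mu$. Lemma B.1(2) and the choice of $N_g$ give

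$$\mathbb P\Big(U\|\hat h_{i,t}-\mathbb E\hat h_{i,t}\|\ge\frac\zeta2\Big)\le2\exp\Big(-\frac{N_g\zeta^2}{8s^2+4a\zeta/3}\Big)\le2e^{-\iota}.$$

By (5), at most $T$ iterations form estimates, and each forms $2m+1$ of them. The total failure probability is at most $2(2m+1)Te^{-\iota}=\delta/2$. ∎

## C Safe Exploration (Proof of Theorem 4.1)

Since $\nu\le\bar G$, $\varepsilon\le1\le\bar G$ and $L_VU\ge\bar G$, the definitions (1) and $\alpha\le\bar\alpha$ imply

$$\Lambda\ge2,\qquad\zeta\le\frac\nu{18},\qquad\alpha L_VU\le\frac\zeta2,\qquad\alpha M_VU^2\le\zeta,\qquad\alpha\le\frac1{36}.\tag{11}$$

By smoothness and (11), every update satisfies

$$f_i(\theta_{t+1})\ge f_i(\theta_t)+\alpha\langle\nabla f_i(\theta_t),w_t\rangle-\alpha\zeta,\qquad0\le i\le m.\tag{12}$$

Define $q_t$ like $\hat q_t$, with the same index set $I_t$ but with the true margins and gradients. On $\mathcal E$, (7) gives

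$$|\hat q_t(w)-q_t(w)|\le2\zeta\qquad\text{whenever }\|w\|\le U.\tag{13}$$

We prove $\min_{i\in[m]}f_i(\theta_t)\ge z_t\ge\zeta$ by induction. It holds at $t=0$ because $z_0=\nu/2$. Suppose it holds at $t$ and the algorithm does not stop there, so that $z_t>2\zeta$.

*Constraints in $I_t$.* By (12) and (13),

$$\begin{aligned}f_i(\theta_{t+1})&\ge(1-\alpha)f_i(\theta_t)+\alpha\big(f_i(\theta_t)+\langle\nabla f_i(\theta_t),w_t\rangle\big)-\alpha\zeta\\&\ge(1-\alpha)z_t-\alpha q_t(w_t)-\alpha\zeta\\&\ge(1-\alpha)z_t-\alpha\big(\hat q_t(w_t)+3\zeta\big)=z_{t+1}.\end{aligned}$$

*Constraints outside $I_t$.* Here $f_i(\theta_t)\ge3\nu/4-\zeta$. The Lipschitz bound and (11) give

$$f_i(\theta_{t+1})\ge\frac{3\nu}4-\frac{3\zeta}2\ge\frac\nu2\ge z_{t+1}.$$

*The budget stays positive.* All margins at $\theta_t$ are positive, so $q_t(w_t)\le L_VU$. By (13), $\hat q_t(w_t)\le L_VU+2\zeta$. Hence

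$$z_{t+1}\ge2\zeta(1-\alpha)-\alpha(L_VU+5\zeta)\ge2\zeta-\frac\zeta2-7\alpha\zeta\ge\zeta .$$

This completes the induction.

Finally, ZO-BEPG executes perturbed policies only when $z_t>2\zeta$. Their margins are at least $z_t-L_V\mu\ge2\zeta-\zeta/2\ge\zeta$. ∎

## D Global Convergence and Sample Complexity

### D.1 Proof of Lemma 4.1

Fix a strictly feasible $\theta$ and set

$$w_\theta=F_\theta^\dagger\,\mathbb E_{d^{\pi^*}}[\nabla\log\pi_\theta(a|s)] .$$

This vector does not depend on the signal $i$. Condition (F) and Assumption 2.4 give $\|w_\theta\|\le M_g/\mu_F$.

Let $f_i^*$ be the value of $\pi^*$ for $g_i$, minus $b_i$. Then $f_0^*=V^*$, and $f_i^*\ge0$ for $i\in[m]$. The performance difference lemma (Kakade and Langford, 2002) states that $f_i^*-f_i(\theta)=\frac1{1-\gamma}\mathbb E_{d^{\pi^*}}A_i^\theta$. Since $F_\theta^\dagger$ is symmetric,

$$f_i^*-f_i(\theta)-\langle\nabla f_i(\theta),w_\theta\rangle=\frac1{1-\gamma}\mathbb E_{d^{\pi^*}}\Big[A_i^\theta-(1-\gamma)\langle F_\theta^\dagger\nabla f_i(\theta),\nabla\log\pi_\theta\rangle\Big].$$

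By (T) and Jensen's inequality, the right side is at most $\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$. This proves (6). ∎

### D.2 Proof of Theorem 4.2 (global convergence)

Work on $\mathcal E$ and write $G_t=V^*-f_0(\theta_t)\le\bar G$. By Theorem 4.1, every iterate is strictly feasible, so Assumption 4.1 applies to it. Fix an iteration $t$ at which an update is made.

*Step 1 (a comparison direction).* We claim that some $w^*$ with $\|w^*\|\le U$ satisfies

$$\langle\nabla f_0(\theta_t),w^*\rangle-\Lambda q_t(w^*)\ge G_t-\chi\beta .\tag{14}$$

For $\chi=1+\Lambda$, take $w^*=w_{\theta_t}$. By (6), $\langle\nabla f_0(\theta_t),w^*\rangle\ge G_t-\beta$ and $q_t(w^*)\le\beta$, which gives (14).

Now suppose that (M) holds with $\nu\le\nu_{\rm emf}$, and let $\chi=1+L_V/\ell$. If $\beta L_V/\ell>\bar G$, the conclusions of the theorem follow at once from $G_t\le\bar G$ and $z_t>0$. Otherwise take

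$$w^*=w_{\theta_t}+\frac\beta\ell\,s_{\theta_t},\qquad\|w^*\|\le D+\frac{\bar G}{L_V}=U .$$

Each $i\in I_t$ has $0<f_i(\theta_t)\le3\nu/4+\zeta\le\nu_{\rm emf}$. Hence (6) and (M) give $q_t(w^*)=0$. Also $\langle\nabla f_0(\theta_t),w^*\rangle\ge G_t-\beta-\beta L_V/\ell$, so (14) holds again.

*Step 2 (a predicted violation is repaid in reward).* Since $w_t$ solves (4) to accuracy $\zeta$, the bounds (7), (13) and (14) give

$$\langle\hat h_{0,t},w_t\rangle-\Lambda\hat q_t(w_t)\ge\langle\hat h_{0,t},w^*\rangle-\Lambda\hat q_t(w^*)-\zeta\ge G_t-\chi\beta-(2+2\Lambda)\zeta .$$

A further use of (7) yields

$$\langle\nabla f_0(\theta_t),w_t\rangle\ge G_t+\Lambda\hat q_t(w_t)-\chi\beta-(3+2\Lambda)\zeta .$$

Inserting this into (12) with $i=0$ gives

$$G_{t+1}\le(1-\alpha)G_t-\alpha\Lambda\hat q_t(w_t)+\alpha\big[\chi\beta+(4+2\Lambda)\zeta\big].\tag{15}$$

*Step 3 (the invariant).* The budget update, multiplied by $\Lambda$, reads

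$$\Lambda z_{t+1}=(1-\alpha)\Lambda z_t-\alpha\Lambda\hat q_t(w_t)-3\alpha\Lambda\zeta .$$

Subtract this from (15). The terms in $\hat q_t$ cancel, and $4+5\Lambda\le7\Lambda$ by (11). Thus

$$G_{t+1}-\Lambda z_{t+1}\le(1-\alpha)(G_t-\Lambda z_t)+\alpha\big[\chi\beta+7\Lambda\zeta\big].$$

Initially $G_0-\Lambda z_0=G_0-\bar G\le0$. By induction, every iterate satisfies

$$G_t\le\Lambda z_t+\chi\beta+7\Lambda\zeta .$$

*Step 4 (conclusion).* We have $\Lambda\zeta=\varepsilon/9$ and $\Lambda z_t\le(1-\alpha)^t\bar G$, which gives (8). At the output, $\Lambda z_t\le2\Lambda\zeta=2\varepsilon/9$, which gives (9). ∎

### D.3 Proof of Corollary 4.1 (sample complexity)

Safety and (9) hold on $\mathcal E$, which has probability at least $1-\delta/2$. It remains to count samples. Note that $1/\zeta$ and $1/\bar\alpha$ are $\widetilde O(1/\varepsilon)$, while $H,K,B,Q,\Gamma,\lambda,\iota$ are $\widetilde O(1)$.

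*A tail bound for the queries.* Let $C_1,C_2,\dots$ be the numbers of queries spent on successive trajectories or pairs. Each lies in $[0,b]$, where $b=(m+1)(2^K+1)$. Suppose that their conditional means sum to at most a constant $\bar C$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E[e^{C_j/b}\mid\text{past}]\le\exp\big(2\,\mathbb E[C_j\mid\text{past}]/b\big).$$

Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/2$,

$$\sum_jC_j\le2\bar C+b\log(2/\delta).\tag{16}$$

*LR-BEPG.* Besides the anchor, it draws at most $\lambda N$ trajectories (Appendix B.2), and $N=\widetilde O(\varepsilon^{-2})$. We may take $\bar C=(m+1)(K+1)\lambda N$. Minimality of $K$ gives $2^K=\widetilde O(1/\varepsilon)$. The right side of (16) is therefore $\widetilde O(m\varepsilon^{-2})$.

*ZO-BEPG.* Here $T=\widetilde O(\varepsilon^{-1})$, $N_c=\widetilde O(\varepsilon^{-2})$, $N_g=\widetilde O(d^2\varepsilon^{-3})$ and $\Gamma\mu N_g=\widetilde O(d^2\varepsilon^{-2})$. It draws at most $T(N_c+2N_g)=\widetilde O(d^2\varepsilon^{-4})$ trajectories. By (10), we may take

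$$\bar C=T(K+1)\big(mN_c+(m+1)\Gamma\mu N_g\big)=\widetilde O(md^2\varepsilon^{-3}).$$

Since $2^K=\widetilde O(d/\varepsilon)$, the right side of (16) is $\widetilde O(md^2\varepsilon^{-3})$. ∎

## E Lower Bound (Proof of Theorem 4.3)

*Step 1 (the instances).* Let $\mathcal S=\{s^1,s^2,\bot\}$ and $\mathcal A=\{0,1\}$. The initial state is $s^1$ with probability $\rho_1$ and $s^2$ otherwise. Every transition leads to $\bot$, where all signals vanish. The policy has $\pi_\theta(1|s^1)=p:=1/(1+e^{-\theta})$ and is uniform at the other states.

Let $g_0=g_m=\mathbf 1\{(s,a)=(s^1,1)\}$ and $b_m=1/16$. For $1\le i<m$, let $g_i=c_i(1-g_0)$ on $\{s^1,s^2\}$ and $b_i=3/4$. Then

$$f_0=\rho_1p,\qquad f_i=c_i(1-\rho_1p)-\tfrac34\quad(1\le i<m),\qquad f_m=\rho_1p-\tfrac1{16}.$$

The instances are as follows.

- $\mathcal M_0$ has $\rho_1=1/2$ and all $c_i=1$.
- For $1\le j<m$, $\mathcal M_j$ differs from $\mathcal M_0$ only in $c_j=1-2\varepsilon\ge15/16$.
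- $\mathcal M_m$ differs from $\mathcal M_0$ only in $\rho_1=1/2+4\varepsilon\le5/8$.

*Step 2 (the assumptions).* The logistic link satisfies Assumption 2.1 with absolute constants, because $\bar G=2$. Rollouts are generated as in Assumption 2.2. Choose $\theta_0$ with $p=1/4$. Substitution shows that all margins at $\theta_0$ are at least $1/16$ in every instance. The score is $a-p$ at $s^1$ and zero elsewhere, so $M_g=1$ and $M_h=1/4$ are valid.

Feasibility implies $1/16\le\rho_1p\le1/4$, and hence $p\le1/2$. Thus $\rho_1p(1-p)\ge1/32$ and

$$F_\theta=\tfrac12\rho_1p(1-p)\ge\tfrac1{64},$$

which is (F).

Put $\eta_i=g_i(s^1,1)-g_i(s^1,0)$. The advantage $A_i^\theta$ equals $\eta_i(a-p)$ at $s^1$ and zero elsewhere. Also $f_i'(\theta)=\eta_i\rho_1p(1-p)$, so $(1-\gamma)F_\theta^{-1}f_i'(\theta)=\eta_i$. Hence (T) holds with $\varepsilon_{\rm bias}=0$.

If $f_m\le1/32$, then $p\le3/16<1/4$, so all other margins are at least $1/16$. The margins that are at most $1/32$ are therefore either all increasing or all decreasing in $\theta$. Their slopes have absolute value at least $\frac{15}{16}\cdot\frac1{32}>\frac1{40}$. This proves (M).

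*Step 3 (separation).* Let $E$ be the event that the algorithm returns a parameter with $p\ge1/2-2\varepsilon$. In $\mathcal M_0$ we have $V^*=1/4$, so success implies $E$. In every other instance, $E$ implies that the output is infeasible. Indeed, in $\mathcal M_j$ with $1\le j<m$,

$$f_j\le(1-2\varepsilon)\big(\tfrac34+\varepsilon\big)-\tfrac34<0,$$

and in $\mathcal M_m$,

$$\rho_1p\ge\big(\tfrac12+4\varepsilon\big)\big(\tfrac12-2\varepsilon\big)=\tfrac14+\varepsilon-8\varepsilon^2>\tfrac14 .$$

Writing $\mathbb P_j$ for the law of the interaction in $\mathcal M_j$, we obtain $\mathbb P_0(E^c)+\mathbb P_j(E)\le2\delta$ for all $j\in[m]$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(E^c)+\mathbb P_j(E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_j))$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\log\frac1{4\delta},\qquad j\in[m].\tag{17}$$

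By the chain rule, this divergence is the $\mathbb P_0$-expected sum of the conditional divergences of the successive observations. For an interaction of random length, apply the chain rule to the first $n$ observations and let $n\to\infty$.

*Step 4 (queries).* For $1\le j<m$, the instances $\mathcal M_0$ and $\mathcal M_j$ differ only in the answers about $g_j$. Every trajectory has $R_j^H\in\{0,c_j\}$, so the latent value of any such question changes by at most $2\varepsilon$. The function $x\mapsto\log(1+e^x)$ has second derivative at most $1/4$, which gives

$$\mathrm{KL}\big(\mathrm{Bern}(\sigma(x))\,\|\,\mathrm{Bern}(\sigma(x'))\big)\le(x-x')^2/8 .$$

If $n_j$ counts the queries about $g_j$, it follows that $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\varepsilon^2}2\,\mathbb E_0n_j$. Combining this with (17) and summing over $j$,

$$\sum_{j=1}^{m-1}\mathbb E_0n_j\ge\frac{2(m-1)}{\varepsilon^2}\log\frac1{4\delta}\ge\frac m{\varepsilon^2}\log\frac1{4\delta}.$$

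*Step 5 (trajectories).* The instances $\mathcal M_0$ and $\mathcal M_m$ differ only in the law of a newly drawn initial state. Each draw contributes

$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12)\,\|\,\mathrm{Bern}(\tfrac12+4\varepsilon)\big)=-\tfrac12\log(1-64\varepsilon^2)\le\frac{32\varepsilon^2}{1-64\varepsilon^2}\le35\varepsilon^2 .$$

By (17), the expected number of trajectories in $\mathcal M_0$ is at least $\frac1{35\varepsilon^2}\log\frac1{4\delta}$. Both lower bounds thus hold on $\mathcal M_0$. ∎
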